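\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathrm E}
\newcommand{\PP}{\mathrm P}
\newcommand{\bH}{\mathbf H}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bW}{\mathbf W}
\newcommand{\bM}{\mathbf M}
\newcommand{\bX}{\mathbf X}
\newcommand{\bV}{\mathbf V}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\smax}{s_{\max}}
\newcommand{\smin}{s_{\min}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title[Extreme eigenvalues of contractable arrays]{On the limit of the extreme eigenvalues of contractable random quaternion arrays}
\author{Claude}
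\date{Autonomous unpublished manuscript}

\begin{abstract}
Bai and Yin (1988) determined when the largest eigenvalue of a Wigner matrix converges almost surely, and Yin, Bai and Hu (2013) did so for quaternion self-dual Hermitian matrices. Both results concern iid entries. We consider the $n\times n$ corners of an infinite real, complex or quaternion Hermitian array that is only assumed to be contractable, meaning that its principal submatrices of each size have a common law. We give necessary and sufficient conditions for the two extreme eigenvalues, divided by $\sqrt n$, both to converge almost surely, and we identify the limits. For the largest eigenvalue alone we obtain such conditions under two assumptions: the conditional mean kernel is bounded, and the diagonal either is independent of the other entries or has a square integrable negative part. Both assumptions hold automatically for iid entries.
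\end{abstract}
\maketitle

\section{Introduction}

Wigner and Dyson proposed to model the Hamiltonian of a complicated system by a large random Hermitian matrix, with real, complex or quaternion entries according to the symmetry of the system. For iid entries of variance $\sigma^2$, the semicircle law places almost all of the normalized spectrum in $[-2\sigma,2\sigma]$. Whether the extreme eigenvalues stay near this interval is a separate question. We study it when independence is replaced by a symmetry of the law.

We first fix the notation. Let $\mathbb H$ denote the quaternions, and let $\bar q$, $|q|$ and $\re q$ be the conjugate, norm and real part of $q\in\mathbb H$. An $n\times n$ matrix $\bA=(a_{jk})$ over $\mathbb H$ is (self-dual) Hermitian if $a_{kj}=\bar a_{jk}$. Its complex representation is a $2n\times 2n$ Hermitian matrix whose eigenvalues come in equal pairs \cite{Zhang}. We count each pair once, and write $\smax(\bA)$ and $\smin(\bA)$ for the extreme eigenvalues and $\|\bA\|$ for the operator norm. Thus $\smax(\bA)$ is the maximum of $y^*\bA y$ over unit vectors $y\in\mathbb H^n$. Real symmetric and complex Hermitian matrices are special cases.

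For an infinite random Hermitian array $(x_{jk})_{j,k\ge1}$, put
\[
\bH_n=(x_{jk})_{j,k\le n},\qquad \bQ_n=n^{-1/2}\bH_n .
\]
The array is \emph{contractable} if $(x_{j_aj_b})_{a,b\le n}$ has the law of $\bH_n$ whenever $j_1<\dots<j_n$. This class contains all jointly exchangeable arrays, such as kernel matrices and weighted graphs sampled from a graphon. It also contains all quaternion Wigner arrays, which are not exchangeable unless $x_{12}$ and $\bar x_{12}$ have the same law. By Kallenberg's representation theorem \cite[Chapter 7]{Kal}, an array is contractable if and only if it has the law of an array
\begin{equation}\label{mix}
x_{jj}=g(U_0,U_j),\qquad x_{jk}=f(U_0,U_j,U_k,U_{jk})\quad(j<k),
\end{equation}
where $f,g$ are measurable and $U_0,U_j,U_{jk}$ are iid uniform on $[0,1]$. Conditioning on $U_0$ reduces every almost sure question to arrays of the form
\begin{equation}\label{model}
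x_{jj}=g(U_j)\in\mathbb R,\qquad x_{jk}=\bar x_{kj}=f(U_j,U_k,U_{jk})\in\mathbb H\quad(j<k).
\end{equation}
We call $U_j$ the label of $j$, and write $U=(U_j)_{j\ge1}$. The Wigner case is the one in which $f$ depends only on its last argument.

Bai and Yin \cite{BY} found necessary and sufficient conditions for the almost sure convergence of $\smax(\bQ_n)$ in the real Wigner case. The complex case is in \cite[Chapter 5]{BS}, and the quaternion case is the main theorem of Yin, Bai and Hu \cite{YBH}. Later work on iid entries includes the criterion of Lee and Yin \cite{LY} for Tracy--Widom fluctuations, and the description of outliers of sparse matrices by Tikhomirov and Youssef \cite{TY2}. For independent entries with a uniformly bounded variance profile, Cheliotis and Louvaris \cite{CL} proved convergence of the norm under regularity assumptions on the profile. They use four moments for convergence in probability and $4+\delta$ moments for almost sure convergence. For dependent entries, Kirsch and Kriecherbauer \cite{KK} treated entries taken from an exchangeable sequence, which gives mixtures of Wigner matrices. Tikhomirov and Youssef \cite{TY1} estimated the norm of a jointly exchangeable matrix, up to constants, by that of an off-diagonal block. We know of no earlier convergence criterion for general exchangeable or contractable arrays, even real ones.

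Given the labels, the entries in \eqref{model} are independent. The sharp norm bounds of \cite{BvH,BBK,BrvH} nevertheless do not settle the problem, because they need the normalized entries or their variances to be small on a logarithmic or polynomial scale. Under our conditions the largest conditional variance of an entry of $\bQ_n$ may tend to zero arbitrarily slowly. We therefore prove a bound with the sharp leading term in which the dimension does not appear (Lemma \ref{key}).

The proof divides the characteristic polynomial by its expectation. The quotient has mean one and bounded second moment away from the expected spectrum, so it cannot have a zero there whose position is nearly deterministic. Since the largest eigenvalue is concentrated, it cannot lie there. The use of the second moment of a characteristic polynomial to exclude outliers comes from the work of Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{BCG} on non-Hermitian iid matrices, which builds on \cite{BZ}; see also \cite{FG}. They identify a limiting random analytic function, a step that concentration allows us to avoid.

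\section{Main theorems}

For an array \eqref{model}, define the conditional mean and variance
\[
m(u,v)=\int_0^1 f(u,v,r)\,dr,\qquad
\sigma^2(u,v)=\int_0^1|f(u,v,r)-m(u,v)|^2\,dr .
\]
Where the first integral does not converge absolutely we set $m=0$, so that $\sigma^2=\infty$ there. We call $m$ \emph{Hermitian} if $m(v,u)=\overline{m(u,v)}$ a.e. A Hermitian $m\in L^2$ is \emph{negative semidefinite} if
\[
\iint\overline{\phi(u)}\,m(u,v)\,\phi(v)\,du\,dv\le0\qquad\text{for all }\phi\in L^2([0,1];\mathbb H).
\]
On $\Omega=[0,1]^2$ with Lebesgue measure, consider the symmetric kernel
\[
S\big((t,u),(t',v)\big)=\sigma^2(u,v)I(t<t')+\sigma^2(v,u)I(t>t').
\]
The coordinate $t$ stands for the position $j/n$ of an index. Write $Sz(p)=\int_\Omega S(p,q)z(q)\,dq$, and let
\begin{equation}\label{xi}
\xi=\inf_{z}\ \esssup_{p\in\Omega}\Big(\frac1{z(p)}+Sz(p)\Big),
\end{equation}
where $z$ ranges over measurable functions $\Omega\to(0,\infty)$. This is a version of Lehner's formula \cite{Leh}, and $1/z+Sz=\lambda$ is the quadratic vector equation studied in \cite{AEK}.

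\begin{thm}\label{th1}
Let the array have the form \eqref{model}, and assume that
\begin{itemize}
\item[(A)] $m$ is essentially bounded;
\item[(B)] either $(x_{jj})_j$ is independent of $(x_{jk})_{j<k}$, or $\E(x_{11}^-)^2<\infty$.
\end{itemize}
Then $\smax(\bQ_n)$ converges almost surely to a finite limit if and only if
\begin{itemize}
\item[(i)] $\E(x_{11}^+)^2<\infty$;
\item[(ii)] $m$ is Hermitian and negative semidefinite;
\item[(iii)] $D:=\esssup_u\int_0^1\big(\sigma^2(u,v)+\sigma^2(v,u)\big)\,dv<\infty$;
\item[(iv)] $\E|x_{12}|^4<\infty$.
\end{itemize}
In that case the limit is $\xi$. Otherwise $\limsup\smax(\bQ_n)=\infty$ a.s.
\end{thm}

In the Wigner case $m$ and $\sigma$ are constant, and (A) and (B) hold whatever the laws of the entries. Condition (ii) then says that $\E x_{12}$ is a nonpositive real number, and $\xi=2\sigma$ (see Corollary \ref{cor2}). Thus Theorem \ref{th1} contains the main theorem of \cite{YBH}. For the two extreme eigenvalues together, neither (A) nor (B) is needed.

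\begin{thm}\label{th2}
Let the array have the form \eqref{model}, with arbitrary measurable $f$ and $g$. Then $\smax(\bQ_n)$ and $\smin(\bQ_n)$ both converge almost surely to finite limits if and only if
\begin{equation}\label{con2}
\E x_{11}^2<\infty,\qquad m=0\ \text{a.e.},\qquad D<\infty,\qquad \E|x_{12}|^4<\infty .
\end{equation}
In that case the limits are $\xi$ and $-\xi$. Otherwise $\limsup\|\bQ_n\|=\infty$ a.s.
\end{thm}

By Fubini's theorem, this settles the two-sided problem for every contractable array.

\begin{cor}\label{cor1}
For a contractable array, represented as in \eqref{mix}, the following events agree up to null sets:
\begin{itemize}
\item[(a)] $\smax(\bQ_n)$ and $\smin(\bQ_n)$ both have finite limits;
\item[(b)] $\sup_n\|\bQ_n\|<\infty$;
\item[(c)] the functions $f(U_0,\cdot)$ and $g(U_0,\cdot)$ satisfy \eqref{con2}.
\end{itemize}
On this event the limits are $\pm\xi$, with $\xi$ computed from $f(U_0,\cdot)$.
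\end{cor}

We can also say exactly when the limit has its classical value.

\begin{cor}\label{cor2}
Assume {\rm(iii)}, and put $\sigma_0^2=\iint\sigma^2(u,v)\,du\,dv$. Then $2\sigma_0\le\xi\le2\sqrt D$. Moreover, $\xi=2\sigma_0$ if and only if
\[
\int_0^1\sigma^2(u,v)\,dv=\int_0^1\sigma^2(v,u)\,dv=\sigma_0^2\quad\text{for a.e. }u .
\]
\end{cor}

\begin{proof}
Let $d=S1$, so that
\[
d(t,u)=(1-t)\int\sigma^2(u,v)\,dv+t\int\sigma^2(v,u)\,dv,\qquad \int_\Omega d=\sigma_0^2 .
\]
The stated condition says that $d$ is constant. Constant functions $z$ give $\xi\le2\|d\|_\infty^{1/2}\le2\sqrt D$. We may assume $\sigma_0>0$. If $1/z+Sz\le\lambda$ a.e., then integration against $d$ gives
\[
\lambda\sigma_0^2\ge\iint S(p,q)\Big(\frac1{z(q)}+d(p)z(q)\Big)dp\,dq\ge2\int_\Omega d^{3/2}.
\]
Finally $\int d^{3/2}\ge\sigma_0^3$, with equality only for constant $d$.
\end{proof}

\begin{remark}
Condition (iii) does not follow from the finiteness of moments. Take a zero diagonal and $x_{jk}=\gamma_j\gamma_k\epsilon_{jk}$, with independent standard Gaussians $\gamma_j$ and uniform signs $\epsilon_{jk}$. The entries are centered and uncorrelated and have all moments. But $D=\infty$, so $\limsup\smax(\bQ_n)=\infty$ a.s.
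\end{remark}

\begin{remark}
We do not give a one-sided criterion when (A) or (B) fails. The following example shows that Theorem \ref{th1} is false without (A).

Let $i\ge1$ and $1\le l\le8^i$. With probability $1/2$ a label is \emph{ordinary}, and consists of independent uniform signs $(\epsilon_{il})$. Otherwise it is a pair $(i,l)$, each pair having probability $\frac72\,64^{-i}$. Let $\phi_{il}$ equal $2^{-i}\epsilon_{il}$ at an ordinary label, $2^i$ at $(i,l)$, and $0$ at the other pairs. Take a zero diagonal and $x_{jk}=-\sum_{i,l}\phi_{il}(U_j)\phi_{il}(U_k)$. The series converges in $L^4$, because $\sum_i8^i16^{-i}$ and $\sum_i8^i64^{-2i}256^i$ are finite. So (B) and (i)--(iv) hold, and $\xi=0$.

For $n=i8^i$, with probability tending to one some $j\le n$ has a label of the form $(i,l)$. Take the first such $j$. Put $y_k=-\epsilon_{il}(U_k)/\sqrt N$ at the $N\sim n/2$ ordinary indices, and $y_k=0$ elsewhere. Then $e_j^*\bQ_ny=\sqrt{N/n}$, while
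\[
y^*\bQ_ny=-n^{-1/2}\big(4^{-i}(N-1)+O_{\PP}(1)\big)=o_{\PP}(1).
\]
Hence $\smax(\bQ_n)\ge2^{-1/2}-o_{\PP}(1)$ along this sequence.
\end{remark}

\section{Sufficiency of the conditions}

\subsection{Some facts from graph theory}
Let $\bV=(v_{jk})$ be a symmetric $n\times n$ matrix with nonnegative entries and zero diagonal, viewed as edge weights on the complete graph on $[n]=\{1,\dots,n\}$. In analogy with \eqref{xi}, put
\[
\xi(\bV)=\inf_{z\in(0,\infty)^n}\max_j\Big(\frac1{z_j}+(\bV z)_j\Big).
\]
This is nondecreasing in the entries of $\bV$. The matching polynomial of $J\subset[n]$ is
\[
\mu_J(\zeta)=\sum_{\mathcal M}\zeta^{|J|-2|\mathcal M|}\prod_{e\in\mathcal M}(-v_e),
\]
where $\mathcal M$ ranges over sets of disjoint edges in $J$. Separating the matchings according to the partner of $j\in J$ gives
\begin{equation}\label{rec}
\mu_J=\zeta\mu_{J\setminus\{j\}}-\sum_{k\in J\setminus\{j\}}v_{jk}\,\mu_{J\setminus\{j,k\}} .
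\end{equation}
The induction in the next proof is that of Heilmann and Lieb \cite{HL}.

\begin{lemma}\label{match}
Let $a>\xi(\bV)$, $\varepsilon>0$ and $b=a+\varepsilon$. There is $y\in(0,1/\varepsilon]^n$ with the following two properties. The matrix $\bB=(y_jv_{jk}y_k)$ satisfies $\|\bB\|\le a/b$. For complex $\zeta$ with $|\zeta|\ge b$, we have $\mu_{[n]}(\zeta)\ne0$ and
\begin{equation}\label{ratio}
\Big|\frac{\mu_{[n]\setminus J}(\zeta)}{\mu_{[n]}(\zeta)}\Big|\le\prod_{j\in J}y_j\qquad(J\subset[n]).
\end{equation}
\end{lemma}

\begin{proof}
Operations on vectors are coordinatewise. Choose $z>0$ with $1/z+\bV z\le a$. If $0\le y\le z$, then $b-\bV y\ge\varepsilon+1/z$. The iterates of $y\mapsto1/(b-\bV y)$ started from $0$ therefore increase to a vector $y$ with
\[
1/y+\bV y=b,\qquad 1/b\le y\le1/(\varepsilon+1/z).
\]
Thus $y\le1/\varepsilon$ and $h=z-y>0$. Moreover,
\[
\frac h{yz}=\frac1y-\frac1z\ge\varepsilon+\bV h .
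\]
This gives first $1-y/z\ge\varepsilon y\ge\varepsilon/b$, that is, $y/z\le a/b$. It then gives
\[
\bB(h/y)=y\,\bV h\le h/z\le(a/b)(h/y).
\]
The Schur test yields $\|\bB\|\le a/b$.

We next show by induction on $|J|$ that $\mu_J(\zeta)\ne0$ and that $|\mu_{J\setminus\{j\}}/\mu_J|\le y_j$ for $j\in J$. We have $\mu_\emptyset=1$, and \eqref{rec} and the induction hypothesis give
\[
|\mu_J/\mu_{J\setminus\{j\}}|\ge b-(\bV y)_j=1/y_j .
\]
Removing vertices one at a time proves \eqref{ratio}.
\end{proof}

We also need Dyson's expansion of the quaternion determinant \cite{Dys}, \cite[Section 5.1]{Meh}. It states that the product of the $n$ eigenvalues of a quaternion Hermitian matrix $(a_{jk})$ equals
\[
\sum_{\pi}\sgn(\pi)\prod_{(j_1\cdots j_r)}\re(a_{j_1j_2}a_{j_2j_3}\cdots a_{j_rj_1}),
\]
where $\pi$ ranges over permutations of $[n]$ and the product is over the cycles of $\pi$.

Call a subgraph $\Gamma$ of the complete graph \emph{elementary} if each of its components is a single edge or a cycle of length at least three. The empty graph is allowed. Write $J(\Gamma)$ for the vertex set of $\Gamma$. Let $\bX=(X_{jk})$ be Hermitian with zero diagonal and eigenvalues $s_1,\dots,s_n$. Dyson's formula gives
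\begin{equation}\label{dyson}
\prod_{j=1}^n(\zeta-s_j)=\sum_{\Gamma}\zeta^{n-|J(\Gamma)|}\prod_{e}\big(-|X_e|^2\big)\prod_{\mathcal C}\big(-2\re X_{\mathcal C}\big).
\end{equation}
Here $\Gamma$ is elementary, $e$ and $\mathcal C$ range over its edge and cycle components, and $X_{\mathcal C}$ is the product of the entries along $\mathcal C$. The real part of $X_{\mathcal C}$ depends neither on the starting point nor on the direction. Identity \eqref{dyson} is obtained for real $\zeta$, and holds for complex $\zeta$ because both sides are polynomials.

\subsection{Auxiliary lemmas}
The first lemma concerns independent entries with arbitrary variances.

\begin{lemma}\label{key}
Let $\bX$ be a quaternion Hermitian matrix with zero diagonal and independent centered entries above the diagonal. Put $\bV=(\E|X_{jk}|^2)$ and
\[
\kappa=\sum_{j<k}\E|X_{jk}|^4,\qquad \tau=\sum_{j<k}\E|X_{jk}|^6 .
\]
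Let $a>\xi(\bV)$ and $\varepsilon>0$, and suppose that
\begin{equation}\label{small}
4\tau^{1/3}<\varepsilon^2\exp\big(-2\kappa(a+\varepsilon)/\varepsilon^5\big).
\end{equation}
Then $\E\smax(\bX)\le a+2\varepsilon$ and, with an absolute constant $C$,
\[
\PP\big(\smax(\bX)>a+3\varepsilon\big)\le C\tau/\varepsilon^6 .
\]
\end{lemma}

\begin{proof}
Take $b$, $y$ and $\bB$ from Lemma \ref{match}. The function
\[
F(\zeta)=\frac{\prod_j(\zeta-s_j)}{\mu_{[n]}(\zeta)}
\]
is analytic in $|\zeta|>b$.

\emph{Step 1: two moments of $F$.}
Put $Z_e=v_e-|X_e|^2$ for an edge and $Z_{\mathcal C}=-2\re X_{\mathcal C}$ for a cycle. For elementary $\Gamma$, let $Z_\Gamma$ be the product of these variables over the components. Substituting $-|X_e|^2=Z_e-v_e$ in \eqref{dyson} and expanding, we get
\[
F(\zeta)=\sum_\Gamma Z_\Gamma\,\frac{\mu_{[n]\setminus J(\Gamma)}(\zeta)}{\mu_{[n]}(\zeta)} .
\]
The real variables $Z_\Gamma$ are orthogonal. Indeed, suppose that the edge $e$ belongs to $\Gamma$ but not to $\Gamma'$, and condition on all other entries. Then $Z_{\Gamma'}$ is constant, while $Z_\Gamma$ is a multiple of $Z_e$ or a real-linear function of $X_e$, and so has mean zero. In particular $\E F(\zeta)=1$, which is the identity of Godsil and Gutman \cite{GG} in this setting.

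By orthogonality, \eqref{ratio} and the independence of different components,
\[
\E|F(\zeta)|^2\le\sum_\Gamma\E Z_\Gamma^2\prod_{j\in J(\Gamma)}y_j^2
\le\exp\Big(\sum_\gamma\E Z_\gamma^2\prod_{j\in J(\gamma)}y_j^2\Big),
\]
where $\gamma$ ranges over all edges and cycles. The edges contribute at most $\kappa/\varepsilon^4$ to the exponent. The quaternion norm is multiplicative, so a cycle $\mathcal C$ contributes at most $4\prod_{e\in\mathcal C}\bB_e$. Hence the cycles of length $r$ contribute at most
\[
\frac{4}{2r}\tr\bB^r\le\frac23\Big(\frac ab\Big)^{r-2}\tr\bB^2\le\frac{4\kappa}{3\varepsilon^4}\Big(\frac ab\Big)^{r-2}.
\]
Since $\sum_{r\ge3}(a/b)^{r-2}=a/\varepsilon$, we conclude that
\begin{equation}\label{moments}
\E F(\zeta)=1,\qquad \E|F(\zeta)|^2\le\exp(2\kappa b/\varepsilon^5)\qquad(|\zeta|\ge b).
\end{equation}

\emph{Step 2: concentration.}
Let $s=\smax(\bX)$. Let $s'_e$ be its value after $X_e$ is replaced by an independent copy $X'_e$, and put $\Sigma=\sum_e\E\big((s-s'_e)_+^2\mid\bX\big)$. The Efron--Stein inequality and its moment version \cite[Theorem 2]{BBLM} state that
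\[
\operatorname{Var}s\le\E\Sigma,\qquad \E(s-\E s)_+^6\le C\,\E\Sigma^3 .
\]
If $\eta$ is a unit vector with $s=\eta^*\bX\eta$, then $(s-s'_e)_+\le2|\eta_j||\eta_k||X_e-X'_e|$ for $e=\{j,k\}$. Therefore $\Sigma\le2\max_e(|X_e|^2+v_e)$ and $\E\Sigma^3\le64\tau$. It follows that
\begin{equation}\label{conc}
\operatorname{Var}s\le4\tau^{1/3},\qquad \E(s-\E s)_+^6\le C\tau .
\end{equation}

\emph{Step 3: the position of the mean.}
Suppose that $\theta=\E s>b+\varepsilon$. Then $F$ is analytic near the disc $|\zeta-\theta|\le\varepsilon$. We claim that
\begin{equation}\label{jensen}
|F(\theta)|\le\frac{|s-\theta|}{\varepsilon}\cdot\frac1{2\pi}\int_0^{2\pi}|F(\theta+\varepsilon e^{\mathrm it})|\,dt .
\end{equation}
If $|s-\theta|\ge\varepsilon$, this follows from the mean value property. Otherwise $s$ is a zero of $F$ inside the disc, and it follows from Jensen's formula and the concavity of the logarithm. Now take expectations in \eqref{jensen}. The Cauchy--Schwarz inequality, \eqref{moments} and \eqref{conc} give
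\[
1\le\E|F(\theta)|\le\varepsilon^{-1}(4\tau^{1/3})^{1/2}\exp(\kappa b/\varepsilon^5),
\]
contrary to \eqref{small}. Thus $\E s\le a+2\varepsilon$, and the tail bound follows from \eqref{conc} and Markov's inequality.
\end{proof}

We return to the array \eqref{model}. For the rest of this section fix $\rho>1$ and put $n_i=\lceil\rho^i\rceil$. Splitting the sum at $n_i=Y$ shows that, for $0<\alpha<\beta$ and $Y\ge0$,
\begin{equation}\label{geo}
\sum_in_i^\alpha\min(1,Y/n_i)^\beta\le C_{\rho,\alpha,\beta}\,Y^\alpha .
\end{equation}
For integrable $h\ge0$ we also have
\begin{equation}\label{lln}
\limsup_n\frac1{n^2}\sum_{j<k\le n}h(U_j,U_k,U_{jk})\le\E h(U_1,U_2,U_{12})\quad\text{a.s.}
\end{equation}
This follows from the strong law of large numbers for dissociated exchangeable arrays \cite{EW}, applied to $h(u,v,r)+h(v,u,r)$.

\begin{lemma}\label{rows}
Assume {\rm(iii)} and {\rm(iv)}. Let $\bV_n$ be the symmetric matrix with zero diagonal and entries $\min(1,\sigma^2(U_j,U_k)/n)$ for $j<k\le n$. If $a>\xi$, then almost surely $\xi(\bV_{n_i})<a$ for all large $i$.
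\end{lemma}

\begin{proof}
Choose $\delta>0$ and $z$ with $1/z+Sz\le a-3\delta$ a.e. After replacing $z$ by $z/(1+\delta z)$, we have $z\le1/\delta$ and $1/z+Sz\le a-2\delta$ a.e.

Let $p_1,\dots,p_n$ be iid uniform points of $\Omega$. Sorting them by their first coordinates shows that $\xi(\bV_n)$ has the same law as $\xi(\bV'_n)$, where $\bV'_n$ has off-diagonal entries $\min(1,S(p_j,p_k)/n)$. We test $\bV'_n$ with the vector $(z(p_j))_j$. Given $p_1$, the variables
\[
Y_k=\min\big(1,S(p_1,p_k)/n\big)\,z(p_k),\qquad 2\le k\le n,
\]
are iid, and the sum of their means is at most $Sz(p_1)$. Put $R(p)=\int S(p,q)^2dq$. Markov's inequality for the fourth moment gives
\begin{multline*}
\PP\Big(\sum_{k\ge2}Y_k>Sz(p_1)+\delta\Bigm|p_1\Big)\\
\le C_\delta\Big(\frac{R(p_1)}n\Big)^2+C_\delta\,n\,\E\Big(\min\big(1,S(p_1,p_2)/n\big)^4\Bigm|p_1\Big).
\end{multline*}
The left side is also at most one. A union bound over the rows thus yields
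\begin{multline*}
\PP\big(\xi(\bV_n)\ge a\big)\le C_\delta\,n\,\E\min\big(1,R(p_1)/n\big)^2\\
+C_\delta\,n^2\,\E\min\big(1,S(p_1,p_2)/n\big)^4 .
\end{multline*}
We have $\E R(p_1)=\E S(p_1,p_2)^2\le\E|x_{12}|^4$. By \eqref{geo} the right side is summable along $(n_i)$, and the Borel--Cantelli lemma applies.
\end{proof}

Decompose
\begin{equation}\label{dec}
\bH_n=\bW_n+\bM_n+\operatorname{diag}(x_{11},\dots,x_{nn}).
\end{equation}
Here $\bM_n$ and $\bW_n$ are Hermitian with zero diagonal, and their entries for $j<k$ are $m(U_j,U_k)$ and $w_{jk}=x_{jk}-m(U_j,U_k)$ respectively.

\begin{lemma}\label{upper}
Under {\rm(iii)} and {\rm(iv)}, $\limsup_i\smax(\bW_{n_i})/\sqrt{n_i}\le\xi$ a.s.
\end{lemma}

\begin{proof}
Note that $\E|w_{12}|^4<\infty$. Let $\hat w_{jk}=w_{jk}I(|w_{jk}|^2\le n)$, and let $\bX_n$ have entries $n^{-1/2}(\hat w_{jk}-\E(\hat w_{jk}\mid U))$. Since $\E(w_{jk}\mid U)=0$, the Hilbert--Schmidt bound for the operator norm gives
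\[
\E\|n^{-1/2}\bW_n-\bX_n\|^2\le n\,\E|w_{12}|^2I(|w_{12}|^2>n).
\]
By \eqref{geo} this is summable along $(n_i)$. It therefore suffices to treat $\bX_{n_i}$.

Given $U$, the matrix $\bX_n$ has independent centered entries, and its variance matrix is entrywise at most $\bV_n$. Let $\kappa_n$ and $\tau_n$ be the quantities in Lemma \ref{key}, computed conditionally on $U$. Then
\[
\kappa_n\le\frac{16}{n^2}\sum_{j<k\le n}\E\big(|w_{jk}|^4\mid U_j,U_k\big),\qquad
\E\tau_n\le64n^2\,\E\min\big(1,|w_{12}|^2/n\big)^3 .
\]
By \eqref{lln} and \eqref{geo}, almost surely $\sup_n\kappa_n<\infty$ and $\sum_i\tau_{n_i}<\infty$.

Fix $a>\xi$ and $\varepsilon>0$. In view of Lemma \ref{rows}, for almost every $U$ the hypotheses of Lemma \ref{key} hold for all large $i$. Hence
\[
\sum_i\PP\big(\smax(\bX_{n_i})>a+3\varepsilon\mid U\big)<\infty\quad\text{a.s.}
\]
Apply the Borel--Cantelli lemma conditionally on $U$, and then let $a\downarrow\xi$ and $\varepsilon\downarrow0$.
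\end{proof}

Let $m_l$ be the kernel obtained by averaging $m$ over the dyadic squares of side $2^{-l}$, and define $\bM_n^{(l)}$ from $m_l$ as $\bM_n$ was defined from $m$. Under (A), $m_l\to m$ a.e.\ and in $L^2$ by martingale convergence.

\begin{lemma}\label{mean}
Under {\rm(A)} and {\rm(ii)}, $\smax(\bM_n)\le\|m\|_\infty$ for all $n$, a.s.
\end{lemma}

\begin{proof}
Testing (ii) with dyadic step functions shows that the full matrix $(m_l(U_j,U_k))_{j,k\le n}$ is negative semidefinite. Its diagonal entries are at least $-\|m\|_\infty$. Removing them gives $\smax(\bM_n^{(l)})\le\|m\|_\infty$. Now let $l\to\infty$.
\end{proof}

The lower bound comes from the empirical spectral distribution (ESD). The expression of its moments through trees is standard; see \cite{Zhu} for variance profiles.

\begin{lemma}\label{lower}
Under {\rm(A)} and {\rm(ii)--(iv)}, $\liminf_i\smax(\bQ_{n_i})\ge\xi$ a.s.
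\end{lemma}

\begin{proof}
\emph{Step 1: tree sums.} Put
\[
\beta_k(S)=\sum_T\int_{\Omega^{k+1}}\prod_{\{j,j'\}\in T}S(p_j,p_{j'})\,dp_0\cdots dp_k ,
\]
where $T$ ranges over rooted plane trees with $k$ edges. Since $S1\le D$, integrating out leaves gives $\beta_k(S)\le(4D)^k$. Cutting the first edge at the root shows that $\beta_k(S)=\int_\Omega c_k$, where
\[
c_0=1,\qquad c_{k+1}=\sum_{j=0}^kc_{k-j}\,Sc_j .
\]
If $\lambda>\limsup_k\beta_k(S)^{1/(2k)}$, then $z=\sum_kc_k\lambda^{-2k-1}$ is positive and integrable, and $\lambda z=1+z\,Sz$. Thus $1/z+Sz=\lambda$ a.e. This proves
\begin{equation}\label{edge}
\xi\le\limsup_k\beta_k(S)^{1/(2k)} .
\end{equation}

\emph{Step 2: bounded entries.}
Let $\pi_K$ be the nearest-point projection of $\mathbb H$ onto the ball of radius $K$. Define $w^K_{jk}$, $\bW_n^K$ and $S_K$ using $\pi_K\circ f$ in place of $f$. Since $\pi_K$ is $1$-Lipschitz, it does not increase variances. Hence $S_K\le S$. Also $S_K\to S$ a.e.\ and $\E|w_{12}-w_{12}^K|^2\to0$ as $K\to\infty$.

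The $r$th moment of the ESD of $n^{-1/2}\bW^K_n$ is $n^{-1-r/2}$ times the sum, over closed walks of length $r$, of the real part of the product of the entries. A walk that uses some edge exactly once has mean zero, as one sees by conditioning on $U$. The remaining walks contribute $o(1)$ to the mean, except when $r=2k$ and the walk traverses a tree with $k$ edges twice. For such a walk, removing leaves reduces the quaternion product to $\prod_e|w_e^K|^2$. Each of the $(k+1)!$ relative orders of the vertices occurs for $\binom n{k+1}$ choices of indices, and averaging over these orders is the same as integrating over the coordinates $t$. The expected moments therefore tend to $\beta_k(S_K)$ for $r=2k$, and to $0$ for odd $r$.

Two walks have zero covariance unless they share a vertex and together use each of their edges at least twice. Such a pair has at most $r+1$ vertices, so each moment has variance $O(1/n)$. Consequently, along $(n_i)$ the ESD of $n^{-1/2}\bW_n^K$ converges a.s.\ to the symmetric law $\nu_K$ on $[-2\sqrt D,2\sqrt D]$ with even moments $\beta_k(S_K)$. By dominated convergence, $\nu_K$ tends to a symmetric law $\nu$ with even moments $\beta_k(S)$. By \eqref{edge}, the right endpoint of its support is at least $\xi$.

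\emph{Step 3: approximation.}
We use two inequalities from \cite[Appendix A]{BS}, applied to the complex representations. The L\'evy distance between the ESDs of Hermitian matrices $\bA$ and $\bA'$ is at most $\operatorname{rank}(\bA-\bA')/n$, and its cube is at most $n^{-1}\sum_{j,k}|a_{jk}-a'_{jk}|^2$.

The matrix $\bM_n^{(l)}$ is the sum of a matrix of rank at most $2^l$ and a bounded diagonal matrix. By the strong law, the diagonal matrix in \eqref{dec} is a.s.\ the sum of a matrix of rank $o(n)$ and one of norm at most $n^{1/4}$. Applying \eqref{lln} to the entries of $\bW_n-\bW_n^K$ and $\bM_n-\bM_n^{(l)}$, we find that the L\'evy distance between the ESDs of $\bQ_n$ and $n^{-1/2}\bW^K_n$ has upper limit at most
\[
C\big(\E|w_{12}-w_{12}^K|^2+\|m-m_l\|_{L^2}^2\big)^{1/3}\quad\text{a.s.}
\]
Letting $l,K\to\infty$ shows that the ESD of $\bQ_{n_i}$ converges a.s.\ to $\nu$. The lemma follows.
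\end{proof}

\subsection{Proof of sufficiency in Theorems \ref{th1} and \ref{th2}}
Assume (A) and (i)--(iv). By (i) and the Borel--Cantelli lemma, $\max_{j\le n}x_{jj}^+=o(\sqrt n)$ a.s. Together with \eqref{dec} and Lemmas \ref{upper}, \ref{mean} and \ref{lower}, this gives $\smax(\bQ_{n_i})\to\xi$ a.s. Since $\smax(\bH_n)$ is nondecreasing in $n$ and $n_{i+1}/n_i\to\rho$,
\[
\rho^{-1/2}\xi\le\liminf_n\smax(\bQ_n)\le\limsup_n\smax(\bQ_n)\le\rho^{1/2}\xi\quad\text{a.s.}
\]
Letting $\rho\downarrow1$ proves sufficiency in Theorem \ref{th1}. Under \eqref{con2} this result applies to both $\bH_n$ and $-\bH_n$, which proves sufficiency in Theorem \ref{th2}.

\section{Necessity of the conditions}

We begin with a zero--one law. Let $L_r\in[0,\infty]$ be the value of $\limsup\smax(\bQ_n)$ for the array with its first $r$ rows and columns deleted. By interlacing $L_r\le L_0$. The two variables have the same law, so $L_r=L_0$ a.s. Hence $L_0$ is independent of $(U_j,U_{jk})_{j,k\le r}$ for every $r$, and is therefore a.s.\ constant.

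Suppose that this constant is finite, and fix $L>L_0$. Almost surely the events
\[
E_n=\{L\sqrt n\,\mathbf I-\bH_n\text{ is positive semidefinite}\}
\]
hold for all large $n$. On $E_n$, the $2\times2$ principal submatrices give
\begin{equation}\label{minor}
|x_{jk}|^2\le(L\sqrt n-x_{jj})(L\sqrt n-x_{kk})\qquad(j<k\le n).
\end{equation}
The dyadic blocks used below for (iv) and the oscillating test vectors used for (ii) are adapted from the iid case \cite{BY,BS,YBH}.

\subsection{Necessity of condition (i)}\label{s1}
The $x_{nn}$ are iid, and a.s.\ $x_{nn}\le L\sqrt n$ for large $n$. The second Borel--Cantelli lemma gives $\sum_n\PP(x_{11}>L\sqrt n)<\infty$, which is (i).

\subsection{Necessity of condition (iii)}\label{s3}
This step uses neither (A) nor (B). Let $\bH'_n=(x'_{jk})$ be obtained by replacing each $U_{1k}$ with an independent copy, and let $E'_n$ be the corresponding event. Fix $K>0$, put $d_k=x_{k1}-x'_{k1}$, and define $y\in\mathbb H^n$ by
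\[
y_1=0,\qquad y_k=d_k\,I(|d_k|\le K,\ |x_{kk}|\le K)\quad(k\ge2).
\]
Write $\bA=L\sqrt n\,\mathbf I-\bH_n$ and $\bA'=L\sqrt n\,\mathbf I-\bH'_n$. These matrices have the same $(1,1)$ entry, and
\[
y^*(\bA'-\bA)e_1=|y|^2,\qquad y^*\bA'y=y^*\bA y .
\]
On $E_n\cap E'_n$, the Cauchy--Schwarz inequality for the forms $\bA$ and $\bA'$ therefore gives
\begin{equation}\label{cs}
|y|^4\le4\big(L\sqrt n-x_{11}\big)\big(L\sqrt n\,|y|^2-y^*\bH_ny\big).
\end{equation}

By \eqref{minor}, on $E_n$ we have $|y^*\bH_ny-T_n|\le K^3n$, where
\[
T_n=2\sum_{2\le j<k\le n}\re(\bar y_jx_{jk}y_k)\,I(|x_{jk}|\le L\sqrt n+K).
\]
Given $U$ and $(U_{jk})_{j,k\ge2}$, the $y_k$ are independent and symmetric. The summands of $T_n$ are thus orthogonal, and by dominated convergence
\[
\E T_n^2\le2K^4n^2\,\E|x_{12}|^2I(|x_{12}|\le L\sqrt n+K)=o(n^3).
\]
Hence $y^*\bH_ny=o_{\PP}(n^{3/2})$. The law of large numbers, applied conditionally on $U_1$, gives $|y|^2/n\to\Lambda:=\E(|y_2|^2\mid U_1)$. Dividing \eqref{cs} by $n^2$ and passing to the limit, we obtain $\Lambda^2\le4L^2\Lambda$, so $\Lambda\le4L^2$ a.s.

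Letting $K\to\infty$ yields $\E(|d_2|^2\mid U_1)\le4L^2$. By Fubini's theorem $f(u,v,\cdot)\in L^2$ for a.e.\ $(u,v)$, and then $\E(|d_2|^2\mid U_1,U_2)=2\sigma^2(U_1,U_2)$. Therefore
\[
\int_0^1\sigma^2(u,v)\,dv\le2L^2\quad\text{for a.e. }u .
\]
The argument used only that $\PP(E_n)\to1$. Reversing the order of the indices of $\bH_n$ preserves its eigenvalues and, in law, replaces $f(u,v,r)$ by $\overline{f(v,u,r)}$. So the same bound holds for $\sigma^2(v,u)$, and $D\le4L^2$.

\subsection{Necessity of condition (iv)}\label{s4}
Conditions (A) and (iii) provide a constant $D'$ such that
\begin{equation}\label{row}
\E(|x_{12}|^2\mid U_1)\le D',\qquad \E(|x_{12}|^2\mid U_2)\le D'\quad\text{a.s.}
\end{equation}
We deduce (iv) from \eqref{row} and (B), with no further use of (A).

Put $c=\sqrt2L+1$. Let $N_l$ be the number of pairs $2^l<j<k\le2^{l+1}$ with $|x_{jk}|>c2^{l/2}$. Let $G_l$ be the event that one of these pairs also satisfies $\min(x_{jj},x_{kk})\ge-2^{l/2}$. By \eqref{minor}, $G_l$ is disjoint from $E_{2^{l+1}}$. The $G_l$ are independent, so $\sum_l\PP(G_l)<\infty$.

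Under the first alternative in (B),
\[
\PP(G_l)\ge\PP(N_l>0)\,\PP(x_{11}\ge-2^{l/2})^2 ,
\]
and the last factor tends to one. Under the second,
\[
\PP(N_l>0)\le\PP(G_l)+2^l\,\PP(x_{11}<-2^{l/2}),
\]
and the last term is summable. In both cases $\sum_l\PP(N_l>0)<\infty$.

Entries on disjoint pairs are independent, and entries on two pairs with one common index are independent given its label. By \eqref{row}, the probability that $|x_{jk}|>c2^{l/2}$ given the label of either index is at most $D'c^{-2}2^{-l}$. Each pair meets at most $2^{l+1}$ others. Hence, with $C=1+2D'/c^2$,
\[
\E N_l^2\le(\E N_l)^2+C\,\E N_l,\qquad\text{so}\qquad \PP(N_l>0)\ge\frac{\E N_l}{\E N_l+C}.
\]
It follows that $\sum_l\E N_l<\infty$. This means that $\sum_l4^l\,\PP(|x_{12}|>c2^{l/2})<\infty$, which is (iv).

\subsection{Necessity of condition (ii)}\label{s2}
Here we use only $\E|x_{12}|^2<\infty$ and $\PP(E_n)\to1$. Put
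\[
m_\pm(u,v)=\tfrac12\big(m(u,v)\pm\overline{m(v,u)}\big),
\]
and define a square integrable Hermitian kernel on $\Omega$ by
\[
\hat m\big((t,u),(t',v)\big)=m_+(u,v)+\sgn(t'-t)\,m_-(u,v).
\]
Let $\psi(t,u)$ be a finite sum of products $\alpha(t)\phi(u)$, where $\alpha$ is real and continuous, and $\phi$ is bounded, quaternion valued and supported on a set where $g$ is bounded. Such $\psi$ are dense in $L^2(\Omega;\mathbb H)$.

Take $y_j=\psi(j/n,U_j)$. The diagonal contributes $O(n)$ to $y^*\bH_ny$. The rest, divided by $n^2$, has variance $O(1/n)$, and its mean is a Riemann sum tending to $\langle\psi,\hat m\psi\rangle$. On $E_n$ we have $y^*\bH_ny\le L\sqrt n|y|^2=O(n^{3/2})$. Hence
\begin{equation}\label{neg}
\langle\psi,\hat m\psi\rangle\le0,
\end{equation}
and by density this holds for all $\psi\in L^2(\Omega;\mathbb H)$.

Now take $\psi(t,u)=\cos(2\pi t)\phi(u)+\sin(2\pi t)\chi(u)$ with $\phi,\chi\in L^2$. The kernel $m_+$ contributes nothing, because $\psi$ has mean zero in $t$. The cosine--cosine and sine--sine terms vanish by the antisymmetry of $\sgn$, and
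\[
\iint\sgn(t'-t)\cos(2\pi t)\sin(2\pi t')\,dt\,dt'=\frac1{2\pi}.
\]
Since $m_-$ is skew-adjoint, \eqref{neg} becomes $\pi^{-1}\re\langle\phi,m_-\chi\rangle\le0$. Choosing $\phi=m_-\chi$ shows that $m_-\chi=0$ for every $\chi$. Thus $m$ is Hermitian. Taking $\psi(t,u)=\phi(u)$ in \eqref{neg} shows that it is negative semidefinite. This completes the proof of Theorem \ref{th1}.

\subsection{Necessity in Theorem \ref{th2}}
By the zero--one law for $\bH_n$ and $-\bH_n$, the variable $\limsup\|\bQ_n\|$ is a.s.\ constant. Suppose that it is smaller than some finite $L$. Subsection \ref{s1}, applied to both signs, gives $\E x_{11}^2<\infty$, and in particular (B). Next,
\[
\frac1n\sum_{k=2}^n|x_{1k}|^2\le\|\bQ_n\|^2 .
\]
The law of large numbers given $U_1$ yields the first bound in \eqref{row} with $D'=L^2$, and reversing the order of the indices yields the second. Thus $D<\infty$, and Subsection \ref{s4} gives $\E|x_{12}|^4<\infty$. Finally, Subsection \ref{s2} shows that $m$ and $-m$ are both Hermitian and negative semidefinite, so $m=0$. This proves \eqref{con2} and completes the proof of Theorem \ref{th2}.

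\begin{thebibliography}{99}

\bibitem{AEK} O. Ajanki, L. Erd\H os and T. Kr\"uger. Quadratic vector equations on complex upper half-plane. \emph{Mem. Amer. Math. Soc.} 261, 2019.

\bibitem{BS} Z. D. Bai and J. W. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}. Second edition, Springer, 2010.

\bibitem{BY} Z. D. Bai and Y. Q. Yin. Necessary and sufficient conditions for almost sure convergence of the largest eigenvalue of a Wigner matrix. \emph{Ann. Probab.} 16:1729--1741, 1988.

\bibitem{BvH} A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.} 44, 2016. arXiv:1408.6185.

\bibitem{BZ} A. Basak and O. Zeitouni. Outliers of random perturbations of Toeplitz matrices with finite symbols. \emph{Probab. Theory Related Fields} 178:771--826, 2020.

\bibitem{BBK} F. Benaych-Georges, C. Bordenave and A. Knowles. Spectral radii of sparse random matrices. arXiv:1704.02945.

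\bibitem{BCG} C. Bordenave, D. Chafa\"i and D. Garc\'ia-Zelada. Convergence of the spectral radius of a random matrix through its characteristic polynomial. arXiv:2012.05602.

\bibitem{BBLM} S. Boucheron, O. Bousquet, G. Lugosi and P. Massart. Moment inequalities for functions of independent random variables. \emph{Ann. Probab.} 33:514--560, 2005.

\bibitem{BrvH} T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} 34, 2024.

\bibitem{CL} D. Cheliotis and M. Louvaris. The limit of the operator norm for random matrices with a variance profile. arXiv:2404.13795.

\bibitem{Dys} F. J. Dyson. Correlations between eigenvalues of a random matrix. \emph{Comm. Math. Phys.} 19:235--250, 1970.

\bibitem{EW} G. K. Eagleson and N. C. Weber. Limit theorems for weakly exchangeable arrays. \emph{Math. Proc. Cambridge Philos. Soc.} 84, 1978.

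\bibitem{FG} Q. Fran\c cois and D. Garc\'ia-Zelada. Asymptotic analysis of the characteristic polynomial for the elliptic Ginibre ensemble. Preprint, 2023.

\bibitem{GG} C. D. Godsil and I. Gutman. On the matching polynomial of a graph. In \emph{Algebraic Methods in Graph Theory}, North-Holland, 1981.

\bibitem{HL} O. J. Heilmann and E. H. Lieb. Theory of monomer-dimer systems. \emph{Comm. Math. Phys.} 25:190--232, 1972.

\bibitem{Kal} O. Kallenberg. \emph{Probabilistic Symmetries and Invariance Principles}. Springer, 2005.

\bibitem{KK} W. Kirsch and T. Kriecherbauer. Random matrices with exchangeable entries. arXiv:1807.05159.

\bibitem{LY} J. O. Lee and J. Yin. A necessary and sufficient condition for edge universality of Wigner matrices. \emph{Duke Math. J.} 163, 2014. arXiv:1206.2251.

\bibitem{Leh} F. Lehner. Computing norms of free operators with matrix coefficients. \emph{Amer. J. Math.} 121:453--486, 1999.

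\bibitem{Meh} M. L. Mehta. \emph{Random Matrices}. Third edition, Elsevier, 2004.

\bibitem{TY1} K. Tikhomirov and P. Youssef. On the norm of a random jointly exchangeable matrix. arXiv:1610.01751.

\bibitem{TY2} K. Tikhomirov and P. Youssef. Outliers in spectrum of sparse Wigner matrices. arXiv:1904.07985.

\bibitem{YBH} Y. Yin, Z. D. Bai and J. Hu. On the limit of extreme eigenvalues of large dimensional random quaternion matrices. arXiv:1312.1433.

\bibitem{Zhang} F. Zhang. Quaternions and matrices of quaternions. \emph{Linear Algebra Appl.} 251:21--57, 1997.

\bibitem{Zhu} Y. Zhu. A graphon approach to limiting spectral distributions of Wigner-type matrices. \emph{Random Structures Algorithms} 56, 2020.

\end{thebibliography}
\end{document}
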